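# Strong Convergence of Shrinking Center Methods for Quasi-Nonexpansive Mappings in Uniformly Convex Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the shrinking projection theorem for coherent class $\mathcal T$ mappings from Hilbert spaces to quasi-nonexpansive mappings on all complete uniformly convex metric spaces. These include the closed convex subsets of every uniformly convex Banach space. The metric projection is replaced by a minimax center, and in Hilbert space the iteration is unchanged. If the mappings have a common fixed point and satisfy a coherence condition on strong limits, the iterates converge strongly to a common fixed point. Smoothness, Opial's property, demiclosedness, and convexity of the shrinking sets are not assumed. Under closedness conditions, we also give a Banach space version with finite-dimensional convex subproblems and, when the norm is also uniformly smooth, a version with a prescribed limit. A counterexample shows that uniform convexity cannot be dropped for any deterministic method.

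## 1. Introduction

Let $(X,d)$ be a metric space, and write $\operatorname{Fix}(S)$ for the fixed point set of $S:X\to X$. We call $S$ *quasi-nonexpansive* if it has a fixed point and $d(Sx,f)\le d(x,f)$ for $x\in X$, $f\in\operatorname{Fix}(S)$. On a real Hilbert space $H$, the class $\mathcal T$ of Bauschke and Combettes [1] consists of the mappings $T$ with $\langle f-Tx,x-Tx\rangle\le0$ for $x\in H$, $f\in \operatorname{Fix}(T)$. A sequence $\{T_n\}\subset\mathcal T$ is *coherent* if every bounded $\{v_n\}$ with $\sum\|v_{n+1}-v_n\|^2<\infty$ and $\sum\|v_n-T_nv_n\|^2<\infty$ has all its weak cluster points in $F=\bigcap_n\operatorname{Fix}(T_n)$.

Building on Takahashi, Takeuchi, and Kubota [2], Dong, He, and Su [3, Theorem 2.1] studied the iteration with $C_1=H$, $x_1=x_0$, and

$$C_{n+1}=\{z\in C_n:\langle z-T_nx_n,x_n-T_nx_n\rangle\le0\},\qquad x_{n+1}=P_{C_{n+1}}x_0, \tag{1.1}$$

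where $P_C$ is the metric projection. They proved that $x_n\to P_Fx_0$ when $\{T_n\}$ is coherent and $F\ne\emptyset$; see also Chancelier [4, Theorem 6]. It is known that conditions on strong limits can replace conditions on weak cluster points; see Kimura and Takahashi [5] and Bauschke, Chen, and Wang [6].

For $S=2T-I$ we have

$$\|Sx-z\|^2-\|x-z\|^2=4\langle z-Tx,x-Tx\rangle. \tag{1.2}$$

Thus (1.1) is a method for quasi-nonexpansive mappings, with cuts $\{z:d(Sx,z)\le d(x,z)\}$. These cuts make sense in any metric space, but they need not be convex, and then the projection argument breaks down.

Earlier extensions avoid this difficulty in several ways. Kimura and Takahashi [5] treat relatively nonexpansive mappings, which are defined by a Bregman-type functional instead of the norm. Takahashi and Yao [7] assume a homogeneity property of the mapping. Kimura [8] works in the real Hilbert ball, where the cuts are convex. Matsushita and Takahashi [9] treat nonexpansive mappings in smooth uniformly convex spaces, but use the closed convex hull of all approximate fixed points, so that a single step involves the mapping on its whole domain. The classical results on Browder's and Halpern's methods [10, 11] require nonexpansiveness and a uniform differentiability property of the norm.

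We keep the nonconvex cuts and change the projection. For a closed convex set $C\subset H$,

$$P_Cx_0=\operatorname*{argmin}_{x\in H}\ \sup_{z\in C}\big(\|x-z\|^2-\|x_0-z\|^2\big).$$

The right side is well posed for an arbitrary nonempty set $C$. With a suitable gauge in place of the square, this remains true in every complete uniformly convex space. The resulting method evaluates one mapping at one point per step and is exactly (1.1) in Hilbert space. We know of no earlier strong convergence theorem of this kind for sequences of quasi-nonexpansive mappings in all uniformly convex Banach spaces. Outside Hilbert space, we do not claim that the limit is the nearest fixed point.

The closest precedent for our argument is Edelstein's proof [12] that the Chebyshev centers of the tails of a bounded sequence converge in a uniformly convex space. Related ideas are the minimal points of Beauzamy and Maurey [13] and the circumscribed ellipsoid method for fixed points in Euclidean space [14].

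Below, $\to$ denotes metric convergence and $\rightharpoonup$ weak convergence. For a sequence of mappings, $F$ is always the set of common fixed points. We begin with the definitions and lemmas used in the proofs.

**Definition 1.1.** The space $X$ is *uniformly convex* if there is an operation $(x,y)\mapsto x\oplus y\in X$ with the following property. For all $R,\varepsilon>0$ there is $\delta(R,\varepsilon)>0$ such that

$$d(x\oplus y,z)\le\max\{d(x,z),d(y,z)\}-\delta(R,\varepsilon)$$

whenever $d(x,y)\ge\varepsilon$ and the maximum is at most $R$.

Convex subsets of uniformly convex Banach spaces and CAT(0) spaces have this property, with $x\oplus y$ the midpoint.

**Definition 1.2.** A *gauge pair* for $X$ consists of functions $g,\eta:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$, with $g$ continuous and strictly increasing and $\eta$ nondecreasing, such that

$$g(d(x\oplus y,z))\le\max\{g(d(x,z)),g(d(y,z))\}-\eta(d(x,y))\qquad(x\ne y,\ z\in X). \tag{1.3}$$

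In Hilbert and CAT(0) spaces we take $g(t)=t^2$ and $\eta(t)=t^2/4$. In $L^p$ we may take $g(t)=t^p$, $\eta(t)=(t/2)^p$ if $2\le p<\infty$, by Clarkson's inequality, and $g(t)=t^2$, $\eta(t)=(p-1)t^2/4$ if $1<p\le2$, by [15]. For norms, constructions like the next one appear in [16].

**Lemma 1.3.** *Every uniformly convex metric space has a gauge pair.*

*Proof.* Put $\delta_k=\min\{1,\delta(1,1),\delta(2,1/2),\dots,\delta(k,1/k)\}$. Let $\gamma(s)=1/\delta_{k+1}$ for $k-1\le s<k$, and define

$$g(t)=\int_0^t\gamma(s)\,ds,\qquad \eta(0)=0,\qquad \eta(t)=\delta_{\lceil1/t\rceil}\quad(t>0).$$

Let $t=d(x,y)>0$, $r=\max\{d(x,z),d(y,z)\}$, and $k=\max\{\lceil1/t\rceil,\lceil r\rceil\}$. Then $0\le d(x\oplus y,z)\le r-\delta_k$.

If $k=\lceil1/t\rceil$, then $\gamma\ge1$ gives $g(r)-g(r-\delta_k)\ge\delta_k=\eta(t)$. Otherwise $k=\lceil r\rceil\ge2$ and $r-\delta_k>k-2$. Hence $\gamma\ge1/\delta_k$ on $[r-\delta_k,r]$, and $g(r)-g(r-\delta_k)\ge1\ge\eta(t)$. ∎

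Fix a gauge pair. For $a\in X$ and nonempty $C\subset X$, set

$$\Phi_{C,a}(x)=\sup_{z\in C}\big[g(d(x,z))-g(d(a,z))\big]\in(-\infty,\infty],\qquad \mu_{C,a}=\inf_{x\in X}\Phi_{C,a}(x).$$

**Lemma 1.4.** *Let $X$ be complete and uniformly convex. Then:*

(i) *$-g(d(a,z))\le\mu_{C,a}\le0$ for every $z\in C$.*

(ii) *For all $x,y\in X$,*
$$\eta(d(x,y))\le\max\{\Phi_{C,a}(x),\Phi_{C,a}(y)\}-\mu_{C,a}. \tag{1.4}$$

(iii) *$\Phi_{C,a}$ has a unique minimizer, the center $Q_Ca$, and $d(Q_Ca,z)\le d(a,z)$ for all $z\in C$.*

(iv) *If $X$ is a Hilbert space, $g(t)=t^2$, and $C$ is closed and convex, then $Q_Ca=P_Ca$.*

*Proof.* Part (i) follows from $g\ge0$ and $\Phi_{C,a}(a)=0$.

Part (ii) is trivial if $x=y$. Otherwise subtract $g(d(a,z))$ from (1.3), take the supremum over $z\in C$, and use $\Phi_{C,a}(x\oplus y)\ge\mu_{C,a}$.

By (1.4), every minimizing sequence is Cauchy. Since $\Phi_{C,a}$ is lower semicontinuous, the limit is a minimizer, and (1.4) gives uniqueness. The inequality in (iii) follows from $\mu_{C,a}\le0$.

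For (iv), put $u=P_Ca$. Then $\|u-z\|^2-\|a-z\|^2\le-\|a-u\|^2$ for $z\in C$. By (i), $\Phi_{C,a}(u)\le-\|a-u\|^2\le\mu_{C,a}$. ∎

**Definition 1.5.** A sequence $\{S_n\}$ of self-mappings of $X$ is *closed* if $v_n\to v$ and $S_nv_n\to v$ imply $v\in F$. It is *$\eta$-coherent* if

$$v_n\to v,\qquad \sum_n\eta(d(v_n,v_{n+1}))<\infty,\qquad\sum_n\eta(d(v_n,S_nv_n))<\infty$$

together imply $v\in F$. A single mapping is closed if the corresponding constant sequence is closed.

Continuous mappings are closed, and closed sequences are $\eta$-coherent. In Hilbert space, coherence of $\{T_n\}$ implies that $\{2T_n-I\}$ is $\eta$-coherent for $\eta(t)=t^2/4$.

**Lemma 1.6** (see [17, Theorem 2]). *Let $E$ be a uniformly convex Banach space, $p>1$, and $B,\varepsilon>0$. There is $c>0$ such that*

$$\Big\|\frac{u+v}2\Big\|^p\le\frac{\|u\|^p+\|v\|^p}{2}-c$$

*whenever $\|u\|,\|v\|\le B$ and $\|u-v\|\ge\varepsilon$.*

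**Lemma 1.7.** *There are $\kappa>0$ and a continuous mapping $V$ from $\ell^2$ into its closed unit ball such that $\|t-Vt\|\ge\kappa$ for all $t\in\ell^2$.*

*Proof.* By Lin and Sternfeld [18], the ball has a Lipschitz self-mapping $V_0$ with $\inf_t\|t-V_0t\|=2\kappa>0$. Let $P$ be the projection onto the ball and $V=V_0P$. Then $\|t-Vt\|\ge\max\{\|t-Pt\|,\,2\kappa-\|t-Pt\|\}\ge\kappa$. ∎

We also use standard properties of the normalized duality mapping $J$ of a uniformly smooth space. It is single-valued, odd, and uniformly continuous on bounded sets, and

$$\|u+v\|^2\le\|u\|^2+2\langle v,J(u+v)\rangle. \tag{1.5}$$

## 2. Main Results

We first prove the general convergence theorem. Two variants for Banach spaces follow, and the section ends with an example concerning the assumption on the space.

**Theorem 2.1.** *Let $X$ be a complete uniformly convex metric space with a gauge pair $(g,\eta)$. Let $S_n:X\to X$ be quasi-nonexpansive with $F\ne\emptyset$. Given $x_0\in X$, put $C_1=X$ and*

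$$x_n=Q_{C_n}x_0,\qquad C_{n+1}=\{z\in C_n:d(S_nx_n,z)\le d(x_n,z)\},\qquad n=1,2,\dots. \tag{2.1}$$

*Then $\{x_n\}$ converges to a point $\bar x$ with $d(\bar x,f)\le d(x_0,f)$ for every $f\in F$, and*

$$\sum_{n\ge1}\eta(d(x_n,x_{n+1}))\le g(d(x_0,F)),\qquad \sum_{n\ge1}\eta(d(x_n,S_nx_n))\le g(d(x_0,F)). \tag{2.2}$$

*If $\{S_n\}$ is $\eta$-coherent, then $\bar x\in F$.*

*Proof.* Quasi-nonexpansiveness gives $F\subset C_n$ by induction, so the iteration is well defined. Write $\Phi_n=\Phi_{C_n,x_0}$ and $\mu_n=\Phi_n(x_n)$. The sets $C_n$ decrease, and hence so do the functions $\Phi_n$. By Lemma 1.4(i),

$$0\ge\mu_1\ge\mu_2\ge\cdots\ge-g(d(x_0,F)). \tag{2.3}$$

For $k>n$ we have $\Phi_k(x_n)\le\mu_n$ and $\Phi_k(x_k)=\mu_k\le\mu_n$. Applying (1.4) to $C_k$ yields

$$\eta(d(x_n,x_k))\le\mu_n-\mu_k. \tag{2.4}$$

Thus $\{x_n\}$ is Cauchy. By Lemma 1.4(iii), its limit $\bar x$ satisfies $d(\bar x,f)\le d(x_0,f)$ for $f\in F$.

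Every point of $C_{n+1}$ is at least as close to $S_nx_n$ as to $x_n$. Consequently

$$\Phi_{n+1}(S_nx_n)\le\Phi_{n+1}(x_n)\le\mu_n.$$

Applying (1.4) to $C_{n+1}$ gives

$$\eta(d(x_n,S_nx_n))\le\mu_n-\mu_{n+1}. \tag{2.5}$$

Summing (2.5), and (2.4) with $k=n+1$, proves (2.2). The last assertion now follows from Definition 1.5. ∎

**Remark 2.2.** The proof used only the inclusions $F\subset C_1$ and

$$F\subset C_{n+1}\subset\{z\in C_n:d(S_nx_n,z)\le d(x_n,z)\}.$$

Further cuts containing $F$ may therefore be added at any time. Note also that $x_n$ is not required to belong to $C_n$.

Evaluating $\Phi_n$ involves a supremum over a nonconvex set. In a Banach space we can replace the constraints by multipliers. This also removes the need to know a gauge pair.

Let $K$ be a closed convex subset of a Banach space $E$, let $x_0\in K$, and fix $p>1$. Given $x_i\in K$ and $y_i=S_ix_i$ for $1\le i\le n$, define for $\lambda\in[0,\infty)^n$

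$$
\begin{aligned}
x(\lambda)&=x_0+\sum_{i=1}^n\lambda_i(y_i-x_i),\\
L(\lambda,z)&=\|x(\lambda)-z\|^p-2\|x_0-z\|^p+\sum_{i=1}^n\lambda_i\big(\|x_i-z\|^p-\|y_i-z\|^p\big),\\
\Theta(\lambda)&=\sup_{z\in E}L(\lambda,z),\qquad \Lambda_n=\{\lambda\in[0,\infty)^n:x(\lambda)\in K\}.
\end{aligned}
$$

The set $\Lambda_n$ is convex and contains $0$. The function $\Theta$ is convex, and it is finite because $L(\lambda,z)\to-\infty$ as $\|z\|\to\infty$.

**Theorem 2.3.** *Let $E$ be uniformly convex, and let $\{S_n\}$ be a closed sequence of quasi-nonexpansive self-mappings of $K$ with $F\ne\emptyset$. Let $0<\varepsilon_n\to0$ and $x_1=x_0$. At step $n$, choose $\lambda^n\in\Lambda_n$ with*

$$\Theta(\lambda^n)\le\inf_{\Lambda_n}\Theta+\varepsilon_n,\qquad\text{and put}\quad x_{n+1}=x(\lambda^n). \tag{2.6}$$

*Then $\{x_n\}$ converges strongly to a point of $F$.*

*Proof.* Appending zeros to $\lambda$ changes neither $x(\lambda)$ nor $L(\lambda,z)$. We may thus regard the $\Lambda_n$ as increasing sets, with convex union $\Lambda$. Fix $f\in F$ and put $A=2\|x_0-f\|^p$. Since $\|y_i-f\|\le\|x_i-f\|$,

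$$\Theta(\lambda)\ge L(\lambda,f)\ge\|x(\lambda)-f\|^p-A. \tag{2.7}$$

Also $L(0,z)=-\|x_0-z\|^p$, so $\Theta(0)=0$. Hence $\theta=\inf_\Lambda\Theta\in[-A,0]$, the choices in (2.6) are possible, and $\Theta(\lambda^n)\to\theta$.

We claim that for each $\varepsilon>0$ there is $\delta>0$ such that

$$\lambda,\lambda'\in\Lambda,\quad\Theta(\lambda),\Theta(\lambda')\le\theta+\delta\quad\Longrightarrow\quad\|x(\lambda)-x(\lambda')\|<\varepsilon. \tag{2.8}$$

Let $R=(A+1)^{1/p}$, and take $c$ from Lemma 1.6 with $B=3R$. Put $s=c/(c+A+1)$, so that $(1-s)c=s(A+1)$, and choose $0<\delta<s$.

Suppose that $\lambda,\lambda'$ violate (2.8), and put $\nu=(\lambda+\lambda')/2$. By convexity, $L(\nu,z)\le\theta+\delta$ for every $z$. By (2.7), both $x(\lambda)$ and $x(\lambda')$ lie within $R$ of $f$. If $\|z-x_0\|\le R$, they lie within $3R$ of $z$, and Lemma 1.6 gives the better bound $L(\nu,z)\le\theta+\delta-c$. Now

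$$L((1-s)\nu,z)\le(1-s)L(\nu,z)-s\|x_0-z\|^p.$$

Whether $\|z-x_0\|\le R$ or $\|z-x_0\|>R$, the right side is at most $(1-s)(\theta+\delta)-s(A+1)$. Since $(1-s)\nu\in\Lambda$, we obtain

$$\theta\le(1-s)(\theta+\delta)-s(A+1).$$

Thus $s\le s(\theta+A+1)\le\delta$, a contradiction. This proves (2.8).

For $n\ge2$, put $\hat\lambda^n=(\lambda^{n-1},1)$. Then $x(\hat\lambda^n)=x_n+(y_n-x_n)=y_n$, so $\hat\lambda^n\in\Lambda_n$. Direct cancellation gives $L(\hat\lambda^n,z)=L(\lambda^{n-1},z)$ for all $z$. Hence $\Theta(\hat\lambda^n)\to\theta$. By (2.8), the sequences $\{x_n\}$ and $\{S_nx_n\}$ are Cauchy and have the same limit. Closedness places this limit in $F$. ∎

**Remark 2.4.** If $K=E=H$ and $p=2$, then

$$\Theta(\lambda)=\|x(\lambda)-x_0\|^2+\sum_i\lambda_i\big(\|x_i-x_0\|^2-\|y_i-x_0\|^2\big).$$

Minimizing this function is the dual quadratic program for the projection in (1.1), with $S_n=2T_n-I$.

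If $E=L^p(\Omega)$, with the same exponent $p$, the supremum defining $\Theta$ can be taken pointwise:

$$\Theta(\lambda)=\int_\Omega\max_{t\in\mathbb R}\Big[|x(\lambda)-t|^p-2|x_0-t|^p+\sum_i\lambda_i\big(|x_i-t|^p-|y_i-t|^p\big)\Big].$$

Indeed, the smallest pointwise maximizer is measurable. By homogeneity it is bounded by a constant, depending on $p$ and $\lambda$, times $|x_0|+\sum_i(|x_i|+|y_i|)$. It therefore belongs to $L^p$.

We next show that the limit can be prescribed when the norm is also uniformly smooth. The target is a point $q\in F$ with

$$\langle x_0-q,J(f-q)\rangle\le0\qquad(f\in F). \tag{2.9}$$

Adding the inequalities for two solutions shows that there is at most one. In Hilbert space it is $P_Fx_0$. For a single nonexpansive mapping it is the image of $x_0$ under the sunny nonexpansive retraction onto $F$.

Let $\sigma(n)$ be the exponent of $2$ in the integer $n\ge1$. Then $\sigma(n)<n$, and each set $N_m=\{n:\sigma(n)=m\}$, $m\ge0$, is infinite. Define $\ell(0)=0$ and $\ell(n)=\ell(\sigma(n))+1$. Taking centers in $X=K$, start from $v_0=x_0$ and $C_1=K$, and put

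$$
\begin{gathered}
a_m=v_m+\frac{x_0-v_m}{\ell(m)+1},\qquad v_n=Q_{C_n}a_{\sigma(n)},\\
C_{n+1}=\{z\in C_n:\|S_nv_n-z\|\le\|v_n-z\|\},\\
G_n(w)=\sup_{z\in C_n}\frac{\langle x_0-w,J(z-w)\rangle}{1+\|z-w\|^2}.
\end{gathered}\tag{2.10}
$$

The function $G_n$ is finite and nonnegative on $C_n$.

**Theorem 2.5.** *Let $K$ be a closed convex subset of a uniformly convex and uniformly smooth Banach space, and let $x_0\in K$. Let $S_n:K\to K$ be quasi-nonexpansive with $F\neq\emptyset$. Suppose that each subsequence $\{S_n\}_{n\in N_m}$ is closed and has common fixed point set $F$. (This holds if $S_n=S$ for one closed mapping $S$.) In (2.10), choose $x_n\in C_n$ with*

$$G_n(x_n)\le\inf_{C_n}G_n+\frac1n.$$

*Then (2.9) has a solution $q\in F$, and $x_n\to q$.*

*Proof.* As before, $F\subset C_n$ for all $n$. Put $\beta(u,z)=\langle x_0-u,J(u-z)\rangle$ and $t_k=1/(k+1)$.

*Step 1: a Halpern-type subsequence.* For $n\in N_m$ the anchor is the fixed vector $a_m$. By Theorem 2.1 and Remark 2.2, $\{v_n\}_{n\in N_m}$ converges to a point of $F$. We can therefore choose $m_0=0$ and $m_{k+1}\in N_{m_k}$ so that $u_k=v_{m_k}$ satisfies $d(u_k,F)\to0$. The $m_k$ increase and $\ell(m_k)=k$. By Lemma 1.4(iii),

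$$\|u_{k+1}-z\|\le\|u_k+t_k(x_0-u_k)-z\|\qquad(z\in C_{m_{k+1}}).$$

Induction gives $\|u_k-f\|\le\|x_0-f\|$ for $f\in F$, so $\{u_k\}$ is bounded. By (1.5) and uniform continuity of $J$, for each $R>0$ there are numbers $\rho_k\to0$ such that

$$\|u_{k+1}-z\|^2\le\|u_k-z\|^2+2t_k\big(\beta(u_k,z)+\rho_k\big)\qquad(z\in C_{m_{k+1}},\ \|z\|\le R). \tag{2.11}$$

Choose $f_k\in F$ with $\|u_k-f_k\|\to0$.

*Step 2: existence of $q$.* We adapt the argument with means from [10, 11, 19]. For a bounded real sequence $\{s_k\}$, let $\operatorname{LIM}s_k$ be the limit of $\sum_{k\le N}t_ks_k/\sum_{k\le N}t_k$ along a fixed free ultrafilter. This is a positive linear functional extending the ordinary limit. Summing (2.11) shows that

$$\operatorname{LIM}\beta(u_k,f)\ge0\qquad(f\in F). \tag{2.12}$$

The function

$$\psi(x)=\operatorname{LIM}\|u_k-x\|^2=\operatorname{LIM}\|f_k-x\|^2$$

is continuous, convex, and coercive. By reflexivity and Lemma 1.6, it has a unique minimizer $q$ on $K$. Quasi-nonexpansiveness gives $\psi(S_nq)\le\psi(q)$ for all $n$, so $q\in F$.

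For $0<t<1$, minimality and (1.5) give

$$0\le\psi(q+t(x_0-q))-\psi(q)\le-2t\operatorname{LIM}\langle x_0-q,J(u_k-q-t(x_0-q))\rangle.$$

Dividing by $t$ and letting $t\downarrow0$, we get $\operatorname{LIM}\langle x_0-q,J(u_k-q)\rangle\le0$. Since

$$\beta(u_k,q)=\langle x_0-q,J(u_k-q)\rangle-\|u_k-q\|^2, \tag{2.13}$$

inequality (2.12) forces $\operatorname{LIM}\|u_k-q\|^2=0$.

For $f\in F$ and $\varepsilon>0$, continuity and boundedness provide a constant $A$ with

$$|\beta(u_k,f)-\beta(q,f)|\le\varepsilon+A\|u_k-q\|^2\qquad\text{for all }k.$$

Therefore $\beta(q,f)=\operatorname{LIM}\beta(u_k,f)\ge0$, which is (2.9).

*Step 3: $u_k\to q$.* Applying (2.9) to $f_k$ gives $\limsup_k\langle x_0-q,J(u_k-q)\rangle\le0$. Put $s_k=\|u_k-q\|^2$. By (2.11) and (2.13),

$$s_{k+1}\le(1-2t_k)s_k+2t_k\varepsilon_k$$

for some $0\le\varepsilon_k\to0$. Thus $k(k+1)s_{k+1}\le(k-1)ks_k+2k\varepsilon_k$ for $k\ge1$. Summation gives $s_k\to0$.

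*Step 4: $G_n(q)\to0$.* These numbers are nonnegative and nonincreasing. Suppose that they all exceed some $\varepsilon>0$. Choose $z_n\in C_n$ with

$$-\beta(q,z_n)>\varepsilon(1+\|z_n-q\|^2).$$

Then $\|z_n-q\|\le\|x_0-q\|/\varepsilon$, so (2.11) applies with one $R$ bounding all the $z_n$. By Step 3 and uniform continuity of $J$, there is $k_0$ such that $\beta(u_k,z_n)+\rho_k\le-\varepsilon/2$ for all $k\ge k_0$ and all $n$. Summing (2.11) with $z=z_{m_N}$ over $k_0\le k<N$ yields

$$\varepsilon\sum_{k=k_0}^{N-1}t_k\le\|u_{k_0}-z_{m_N}\|^2.$$

The right side is bounded in $N$, whereas the left side diverges. This is a contradiction.

*Step 5: conclusion.* Both $x_n$ and $q$ belong to $C_n$. Testing $G_n(x_n)$ with $z=q$ and $G_n(q)$ with $z=x_n$, and adding, we obtain

$$\frac{\|x_n-q\|^2}{1+\|x_n-q\|^2}\le G_n(x_n)+G_n(q)\le2G_n(q)+\frac1n\to0. \qquad ∎$$

**Remark 2.6.** Theorem 2.5 still uses one evaluation per step. It asserts convergence of the outputs $x_n$, not of the evaluation points $v_n$, and it makes no claim about efficiency.

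For the last result of this section, a *deterministic method* is any rule that chooses each evaluation point, and an output after each evaluation, as functions of the values already observed. The proof uses a resisting oracle in the sense of Nemirovski and Yudin [20].

**Theorem 2.7.** *For every $c>0$ there is a uniformly smooth norm $\|\cdot\|$ on the separable Hilbert space $E=\ell^2\times\ell^2$, with Hilbert norm $|\cdot|$, such that $|x|/(1+c)\le\|x\|\le|x|$ and the following holds. For every deterministic method there is a continuous quasi-nonexpansive $S:E\to E$ such that:*

(i) *$S$ has exactly one fixed point;*

(ii) *$I-S$ is demiclosed at $0$, that is, $w_j\rightharpoonup w$ and $w_j-Sw_j\to0$ imply $Sw=w$;*

(iii) *the outputs of the method do not converge strongly to the fixed point.*

*Proof.* Take as unit ball the sum of the Hilbert unit ball and $\{(t,0):|t|\le c\}$. The norm bounds are immediate. The dual norm is $|(t^*,h^*)|+c|t^*|$. As the sum of a Hilbert norm and a continuous seminorm, it is uniformly convex, so $E$ is uniformly smooth. Moreover,

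$$\|(t,h)\|\ge|h|,\qquad\text{with equality if }|t|\le c|h|. \tag{2.14}$$

Call a $1$-Lipschitz function $\phi:\ell^2\to[0,1]$ *admissible* if it has a zero $f$ such that $\phi(h_j)\to0$ implies $h_j\rightharpoonup f$. With $V$ from Lemma 1.7, define

$$S_\phi(t,h)=\Big(c\phi(h)\,V\Big(\frac{t}{c\phi(h)}\Big),\,h\Big), \tag{2.15}$$

where the first component is $0$ if $\phi(h)=0$. This mapping is continuous. Its first component has norm at most $c\phi(h)\le c|h-f|$. Hence (2.14) gives

$$\|S_\phi(t,h)-(0,f)\|=|h-f|\le\|(t,h)-(0,f)\|.$$

Also,

$$|(t,h)-S_\phi(t,h)|\ge\max\{\kappa c\phi(h),\,|t|-c\phi(h)\}.$$

It follows that $S_\phi$ is quasi-nonexpansive and satisfies (i) and (ii), with fixed point $(0,f)$.

Suppose that some method succeeds for every admissible $\phi$. We construct points $b_n\in\ell^2$ while running it. Put $b_0=0$, $r_n=2^{-n}$, and

$$\phi_n(h)=\min\Big\{1,\ \min_{0\le j\le n}\max\{|h-b_j|,r_j\}\Big\},\qquad\phi=\inf_n\phi_n.$$

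Answer the $n$th query $(t_n,h_n)$ by (2.15) with $\phi_{n-1}$ in place of $\phi$. Let $\xi_n$ be the second component of the resulting output. Choose a unit vector $e_n$ orthogonal to $h_1,\dots,h_n,e_1,\dots,e_{n-1}$.

We shall always take $b_n=b_j+\rho e_n$ with $j<n$ and $\rho\ge r_j$. Then, for $i\le n$,

$$|h_i-b_n|\ge\max\{|h_i-b_j|,r_j\}\ge\phi_{n-1}(h_i).$$

So $\phi_n(h_i)=\phi_{n-1}(h_i)$, and every answer agrees with the final function $\phi$. This function is $1$-Lipschitz. Furthermore,

$$\phi(w_j)\to0\quad\Longrightarrow\quad|w_j-b_{n_j}|\to0\ \text{ for some }n_j\to\infty. \tag{2.16}$$

The points $b_n$ are chosen in rounds, each with a base index $a$. The first base is $0$. A round starts with $b_{a+1}=b_a+5e_{a+1}$. For $n\ge a+2$:

- If $|\xi_n-b_a|\le3$, put $b_n=b_{n-1}+r_{n-1}e_n$ and continue the round.
- Otherwise put $b_n=b_a+r_ae_n$ and start a new round with base $n$.

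If a round never ends, then $b_n\to f$ for some $f$ with $|f-b_a|\ge5$. We have $\phi(f)=0$, and (2.16) shows that $\phi$ is admissible. The method then gives $\xi_n\to f$, so the round must end after all.

Thus there are infinitely many bases $a_0<a_1<\cdots$. The points $b_{a_k}$ converge to some $f$, with $|f-b_{a_k}|\le2$ and $\phi(f)=0$. For $a_k<n\le a_{k+1}$, the vector $b_n-b_{a_k}$ has norm at most $6$ and lies in the span of $\{e_i:i>a_k\}$. Hence $b_n\rightharpoonup f$, and $\phi$ is admissible by (2.16). But

$$|\xi_{a_{k+1}}-f|\ge|\xi_{a_{k+1}}-b_{a_k}|-2>1$$

for every $k$. This contradicts the success of the method on $S_\phi$. ∎

## 3. Deduced Results

We now specialize Theorem 2.1 to class $\mathcal T$ mappings, to countable families in Banach spaces, and to $L^p$.

**Theorem 3.1.** *Let $T_n\in\mathcal T$ on a Hilbert space, with $F\ne\emptyset$. Suppose that $\{2T_n-I\}$ is $\eta$-coherent for $\eta(t)=t^2/4$, as it is when $\{T_n\}$ is coherent. Then the sequence (1.1) converges strongly to $P_Fx_0$.*

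*Proof.* By (1.2), $S_n=2T_n-I$ is quasi-nonexpansive, and the cuts in (1.1) and (2.1) agree. They are closed and convex, so the two iterations coincide by Lemma 1.4(iv). Theorem 2.1 gives $x_n\to\bar x\in F$. Since $F\subset C_n$, we have $\|x_n-x_0\|\le d(x_0,F)$. Therefore $\bar x=P_Fx_0$. ∎

This recovers [3, Theorem 2.1]. The weakening of coherence within Hilbert space is in the spirit of [5, 6]. The contribution of Theorem 2.1 is its validity beyond that setting.

**Theorem 3.2.** *Let $K$ be a closed convex subset of a uniformly convex Banach space. Let $\{U_j\}$ be a finite or countable family of closed quasi-nonexpansive self-mappings of $K$ with a common fixed point. Let $j(n)$ take every index infinitely often, and put*

$$S_n=\alpha_nI+(1-\alpha_n)U_{j(n)},\qquad 0\le\alpha_n\le\alpha<1.$$

*For every $x_0\in K$, each of the iterations (2.1) and (2.6) converges strongly to a common fixed point of the $U_j$.*

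*Proof.* Each $S_n$ is quasi-nonexpansive, and $\operatorname{Fix}(S_n)=\operatorname{Fix}(U_{j(n)})$. Suppose that $v_n\to v$ and $S_nv_n\to v$. Then

$$\|v_n-U_{j(n)}v_n\|\le\frac{\|v_n-S_nv_n\|}{1-\alpha}\to0.$$

Restricting to those $n$ with $j(n)=j$ gives $U_jv=v$ for each $j$. Hence $\{S_n\}$ is closed, and Theorems 2.1 and 2.3 apply. ∎

The theorem covers all continuous quasi-nonexpansive mappings with a common fixed point, and in particular nonexpansive ones.

**Corollary 3.3.** *Let $2\le p<\infty$, and let $\{S_n\}$ be a closed sequence of quasi-nonexpansive self-mappings of a closed convex subset of $L^p$, with $F\neq\emptyset$. The iteration (2.1) with $g(t)=t^p$ converges strongly to a point of $F$, and*

$$\min_{1\le n\le N}\|x_n-S_nx_n\|\le\frac{2\,d(x_0,F)}{N^{1/p}}. \tag{3.1}$$

*On $\ell^p$, and for each $N$, no deterministic method that evaluates $S_n$ once at step $n$ can guarantee a smaller constant in (3.1) at its evaluation points.*

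*Proof.* The first assertions follow from Theorem 2.1 with $\eta(t)=(t/2)^p$.

For the last one, let $x_0=0$, and let $w_n$ be the $n$th evaluation point. For $n\le N$, choose $f_n\in\{\pm N^{-1/p}\}$ so that $f_nw_n(n)\le0$, where $w_n(n)$ is the $n$th coordinate of $w_n$. Let $S_n$ replace the $n$th coordinate $t$ by $2f_n-t$ and leave the other coordinates unchanged. For $n>N$, let $S_n$ be the constant mapping with value $f=(f_1,\dots,f_N,0,\dots)$.

This is a closed sequence of nonexpansive mappings with $F=\{f\}$ and $d(x_0,F)=1$. For every $n\le N$,

$$\|w_n-S_nw_n\|=2|w_n(n)-f_n|\ge2N^{-1/p}. \qquad ∎$$

## References

[1] H. H. Bauschke and P. L. Combettes, "A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces," *Mathematics of Operations Research* 26 (2001), 248–264.

[2] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications* 341 (2008), 276–286.

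[3] Q.-L. Dong, S. He, and F. Su, "Strong convergence theorems by shrinking projection methods for class $\mathcal T$ mappings," *Fixed Point Theory and Applications* (2011), Article ID 681214.

[4] J.-P. Chancelier, "A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces," arXiv:0909.3393.

[5] Y. Kimura and W. Takahashi, "On a hybrid method for a family of relatively nonexpansive mappings in a Banach space," *Journal of Mathematical Analysis and Applications* 357 (2009), 356–363.

[6] H. H. Bauschke, J. Chen, and X. Wang, "A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition," arXiv:1211.1639.

[7] W. Takahashi and J.-C. Yao, "Strong convergence theorems by hybrid methods for nonexpansive mappings with equilibrium problems in Banach spaces," *Advances in Mathematical Economics* 14 (2011), 197–218.

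[8] Y. Kimura, "Convergence of a sequence of sets in a Hadamard space and the shrinking projection method for a real Hilbert ball," *Abstract and Applied Analysis* (2010), Article ID 582475.

[9] S. Matsushita and W. Takahashi, "Approximating fixed points of nonexpansive mappings in a Banach space by metric projections," *Applied Mathematics and Computation* 196 (2008), 422–425.

[10] S. Reich, "Strong convergence theorems for resolvents of accretive operators in Banach spaces," *Journal of Mathematical Analysis and Applications* 75 (1980), 287–292.

[11] N. Shioji and W. Takahashi, "Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces," *Proceedings of the American Mathematical Society* 125 (1997), 3641–3645.

[12] M. Edelstein, "The construction of an asymptotic center with a fixed-point property," *Bulletin of the American Mathematical Society* 78 (1972), 206–208.

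[13] B. Beauzamy and B. Maurey, "Points minimaux et ensembles optimaux dans les espaces de Banach," *Journal of Functional Analysis* 24 (1977), 107–139.

[14] Z. Huang, L. Khachiyan, and K. Sikorski, "Approximating fixed points of weakly contracting mappings," *Journal of Complexity* 15 (1999), 200–213.

[15] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Inventiones Mathematicae* 115 (1994), 463–482.

[16] J. M. Borwein and J. Vanderwerff, "Constructions of uniformly convex functions," *Canadian Mathematical Bulletin* 55 (2012), 697–707.

[17] H.-K. Xu, "Inequalities in Banach spaces with applications," *Nonlinear Analysis* 16 (1991), 1127–1138.

[18] P. K. Lin and Y. Sternfeld, "Convex sets with the Lipschitz fixed point property are compact," *Proceedings of the American Mathematical Society* 93 (1985), 633–639.

[19] W. Takahashi and Y. Ueda, "On Reich's strong convergence theorems for resolvents of accretive operators," *Journal of Mathematical Analysis and Applications* 104 (1984), 546–553.

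[20] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
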